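# Minimax drift of state estimation for multi-agent systems with moving faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the state estimation error must grow in a network of identical agents that measure only relative states. Without noise, an $\ell_1$-estimator is known to be exact if fewer than half of the agents are faulty at each step. We add Gaussian system noise and determine the smallest worst-case error over all estimators, including its leading constant. For $M$ integrators with unit noise and one faulty agent whose identity may change, the error after $T$ steps is asymptotic to $T/\sqrt{M(M-1)\log T}$. In comparison, the $\ell_1$-estimator drifts linearly, while a fixed faulty agent allows an error of order $\sqrt T$. The result extends to higher-order dynamics and to any minority of faulty agents, with a constant given by band-limited approximation of the median. Gaussian measurement noise alone produces the same order of growth.

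## I. Introduction

A team of vehicles that loses its GPS signal can usually still measure relative positions. If the vehicles have identical dynamics, their common motion is unobservable and must be propagated from the last known state. Faults make this harder, since each fault displaces the centroid of the team by an amount that must be inferred from relative data. Any bias in this inference accumulates.

Estimation under sparse faults has been studied in several forms. Sensor attacks are treated in [2], and biased relative measurements in [3]. Necessary and sufficient conditions for exact recovery of sparse inputs are given in [4], [5]. Our starting point is the work of Hashimoto, Chong and Dimarogonas [1]. They show that, from a known initial state, a recursive $\ell_1$-estimator is exact for all faults if and only if the faulty agents form a strict minority at each step. The faulty set may change arbitrarily. With system noise, their error bound grows exponentially while the GPS signal is absent, and they examine measurement noise only by simulation.

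We ask how much of this growth is unavoidable, whatever estimator is used. The contributions are the following.

1. Under Gaussian system noise, we find the exact asymptotics of the minimax error. Its order is $T^d/\sqrt{\log T}$, where $d=1$ for single and $d=2$ for double integrators. The $\ell_1$-estimator has error of order $T^d$, and the minimax order for a fixed faulty set is $T^{d-1/2}$.
2. We evaluate the leading constant. It equals $1/\sqrt{M(M-1)}$ for one fault per step. For $s$ faults per step, it is asymptotic to $s/M$ as $s/M\to0$.
3. We show that Gaussian measurement noise gives the same order on every connected graph, even without system noise.

One step of our problem is a location problem with mean-shift outliers. Kotekal and Gao [6] found its minimax rate, and Diakonikolas et al. [7] treated general noise distributions. We borrow their use of priors whose characteristic functions agree on a set of frequencies. Their results concern one sample as $M$ grows, and summing those error bounds over time gives only linear growth. Here $M$ is fixed, the sparsity bound must hold at every step, and the logarithm comes from the horizon.

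The problem is also related to the estimation of nonsmooth additive functionals. Lepski, Nemirovski and Spokoiny [8] and Cai and Low [9] estimate a smooth approximant without bias and derive lower bounds from dual priors. We follow this scheme. For the mean absolute value of $T$ unbounded normal means, [9] obtains the rate $1/\sqrt{\log T}$ without the sharp constant. Our parameters are unbounded and are also confined to a union of subspaces. To obtain the constant, we combine a localization argument with the Phragmén–Lindelöf method that Coulhon and Sikora [10] used for heat kernels.

Section II collects preliminaries and Section III states the problem. Sections IV and V treat system noise and measurement noise. Section VI gives an example and Section VII concludes. The proofs are in the appendices.

**Notation.** The all-ones vector in $\mathbb R^M$ is $1_M$, and $\mathsf e_i$ are the standard basis vectors. For $z\in\mathbb R^M$, let $\bar z=M^{-1}\sum_i z_i$ and $Pz=z-\bar z1_M$. The set of vectors with at most $s$ nonzero entries is $\Sigma_s$, and always $1\le s<M/2$. We put $E=1_M^\perp$ and $\Omega=\{\omega\in E:\|\omega\|\le1\}$. The norm $\|\cdot\|$ is Euclidean for vectors and total variation for measures. Fourier transforms are $\hat\nu(\omega)=\int e^{\mathrm i\omega^{\mathsf T}z}\nu(dz)$, and logarithms are natural. Constants denoted by $C$, or implicit in $O(\cdot)$ and $\asymp$, do not depend on $T$ or on the faults.

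## II. Preliminaries

### A. Relative measurements and the median

On a weakly connected graph, the differences $z_i-z_j$ along the edges carry the same information as $Pz$. We call $g:\mathbb R^M\to\mathbb R$ *relative* if $g(z)=g(Pz)$ for all $z$.

Let $\operatorname{med}z$ be the median of the entries of $z$, with the midpoint convention for even $M$. It is 1-Lipschitz for $\|\cdot\|_\infty$ and vanishes on $\Sigma_s$. The function $\bar z-\operatorname{med}z$ is relative and equals $\bar z$ on $\Sigma_s$.

### B. Band-limited functions

The *spectrum* of a function is the support of its distributional Fourier transform. Let $\mathcal B$ be the set of relative Lipschitz functions with spectrum in the closed unit ball. Such a spectrum lies in $\Omega$. By the Paley–Wiener–Schwartz theorem, each $g\in\mathcal B$ is entire, with exponential type in each variable at most
$$\tau=\max_{\omega\in\Omega}|\omega_i|=\sqrt{1-1/M}.$$

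We use two further known facts.

**Fact 1 (Riesz's formula [11, Ch. 11]).** Let
$$\Delta=\sum_{j\in\mathbb Z}\frac{(-1)^j}{\pi^2(j+1/2)^2}\,\delta_{\pi(j+1/2)},$$
so that $\|\Delta\|=1$ and $\Delta(\mathbb R)=0$. If $\psi$ is entire of exponential type at most 1 and bounded on $\mathbb R$, then $\psi'(t)=\int\psi(t+u)\Delta(du)$. By scaling, $\|\psi'\|_\infty\le\tau\|\psi\|_\infty$ for type at most $\tau$.

**Fact 2 ([10, Prop. 2.2], with $t=1/z$).** Let $G$ be holomorphic with $|G|\le1$ on $\operatorname{Re}t>0$. If $|G(t)|\le Ce^{-at}$ for some $a,C>0$ and all real $t>0$, then $|G(1)|\le e^{-a}$.

## III. Problem formulation

### A. Dynamics

Consider $M$ identical agents on a weakly connected graph with edge set $\mathcal E$:
$$x_i(k)=Ax_i(k-1)+Bu_i(k-1)+f_i(k)+v_i(k),\tag{1}$$
$$y_{ij}(k)=x_i(k)-x_j(k)+w_{ij}(k),\qquad (i,j)\in\mathcal E.\tag{2}$$
Here $x_i\in\mathbb R^n$. The noises $v_i(k)\sim N(0,Q)$ and $w_{ij}(k)\sim N(0,W)$ are mutually independent, with known covariances. This is the model of [1] with identical nodes, added noise, and the leader in non-active mode, meaning that no absolute state is measured.

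**Assumption 1.** The state $x(0)$ is known, and the inputs are known functions of the available measurements. The faults $f_i(k)\in\mathbb R^n$ are deterministic and unknown. Their only constraint is that $\mathcal I_k=\{i:f_i(k)\ne0\}$ satisfies $|\mathcal I_k|\le s$ for every $k$.

Subtracting the known response, we take $x(0)=0$ and $u=0$. We estimate $c^{\mathsf T}x_1(T)$ for a given $c\in\mathbb R^n$. The choice of agent is immaterial.

**Assumption 2.** The spectral radius of $A$ is 1, and $c^{\mathsf T}A^j$ does not tend to zero.

This covers integrator chains and undamped oscillators. By the Jordan form, there is an integer $d\ge1$ with
$$\|c^{\mathsf T}A^j\|\asymp(j+1)^{d-1},\qquad j\ge0.\tag{3}$$
The *minimax error* is
$$\mathcal R_T=\inf_{\hat X}\sup_f\big(\mathbb E|\hat X-c^{\mathsf T}x_1(T)|^2\big)^{1/2},$$
where $\hat X$ is any estimator, possibly randomized, based on $y(1),\dots,y(T)$. Lower bounds on $\mathcal R_T$ therefore apply to distributed estimators as well.

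### B. Drift of the $\ell_1$-estimator

Let $W=0$. The estimator of [1] minimizes $\sum_i\|\hat x_i(k)-A\hat x_i(k-1)\|_1$ subject to the measurements. The constraints force $\hat x_i(k)=x_i(k)+e(k)$ for a common vector $e(k)$. Minimizing gives
$$e(k)=Ae(k-1)-\operatorname{med}_i\big(f_i(k)+v_i(k)\big),\qquad e(0)=0,\tag{4}$$
where the median is componentwise and ties are broken at the midpoint. For $Z\sim N(0,I_M)$, put
$$\beta(M,s)=\sup_{\theta\in\Sigma_s}\mathbb E\operatorname{med}(\theta+Z).$$

**Proposition 1.** Let Assumptions 1 and 2 hold, with $Q\succ0$ and $W=0$.

(a) If all faults are confined to one unknown set of $s$ agents, the minimax error has order $T^{d-1/2}$.

(b) The worst-case error of the $\ell_1$-estimator is
$$(\beta(M,s)+o(1))\sum_{j=0}^{T-1}\sum_{l=1}^n|(c^{\mathsf T}A^j)_l|\sqrt{Q_{ll}}\ \asymp\ T^d.$$

The proof is in Appendix A. Replacing the median by another fixed rule does not remove the drift.

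*(Example):* Let $A=Q=1$. Suppose that the mean $\bar\theta$ of a fault vector $\theta$ is estimated by $\Psi(\theta+Z)$, where $\Psi$ is relative and of polynomial growth. Then $g(\theta)=\mathbb E\Psi(\theta+Z)$ is smooth and relative, so $\sum_i\partial_ig(0)=0$. Unbiasedness for all single faults would require $\partial_ig(0)=1/M$ for each $i$. Hence some single fault causes a bias, and repeating it causes linear drift.

Two questions follow.

- *When the faulty set moves, what is the best possible growth between $T^{d-1/2}$ and $T^d$?*
- *How does it depend on the numbers of agents and faults?*

## IV. Analysis of the minimax error

Define
$$\kappa(M,s)=\inf_{g\in\mathcal B}\ \sup_{\theta\in\Sigma_s}|\bar\theta-g(\theta)|.\tag{5}$$
This is the error of best band-limited approximation of $\bar z-\operatorname{med}z$ on the sparse vectors.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $Q\succ0$ and $W=0$. Then $\kappa(M,s)<\infty$ and, as $T\to\infty$,
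$$\mathcal R_T=\frac{\kappa(M,s)+o(1)}{\sqrt{\log T}}\sum_{j=0}^{T-1}\|c^{\mathsf T}A^jQ^{1/2}\|.\tag{6}$$

The proof is in Appendix B. The next result, proved in Appendix C, evaluates the constant.

**Theorem 2.** Let $\varepsilon=s/M$.

(a) For every $M\ge3$, $\ \kappa(M,1)=1/\sqrt{M(M-1)}$.

(b) For all $1\le s<M/2$, $\ \kappa(M,s)\ge c_0\varepsilon$ with an absolute constant $c_0>0$.

(c) For $\varepsilon\le1/12$, $\ \kappa(M,s)=\varepsilon\,(1+O(\varepsilon^{1/4}))$ with an absolute implied constant.

Thus $\mathcal R_T\asymp T^d/\sqrt{\log T}$ for every $s$ in the range of exact recovery in [1]. Movement of the faulty set costs nothing without noise, but it costs a factor of order $\sqrt{T/\log T}$ with noise. The $\ell_1$-estimator misses the optimum by a factor of order $\sqrt{\log T}$.

We now describe estimators that approach (6). Set
$$a_k=\|c^{\mathsf T}A^{T-k}Q^{1/2}\|,\qquad \ell_k^{\mathsf T}=c^{\mathsf T}A^{T-k}/a_k,$$
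and let $\theta_i(k)=\ell_k^{\mathsf T}f_i(k)$ and $Z_i(k)=\ell_k^{\mathsf T}v_i(k)$. Then $\theta(k)\in\Sigma_s$, and the $Z(k)$ are independent $N(0,I_M)$ vectors. The quantities $y_{ij}(k)-Ay_{ij}(k-1)$ determine
$$Y(k)=P(\theta(k)+Z(k)),\tag{7}$$
and we have
$$c^{\mathsf T}x_1(T)=\sum_{k=1}^Ta_k\big(Y_1(k)+\bar\theta(k)+\bar Z(k)\big).\tag{8}$$

Choose $\eta\in(0,1)$ and $g\in\mathcal B$. Put $\rho^2=(1-\eta)\log T$ and $g_\rho(z)=g(\rho z)/\rho$. Fix a smooth function $\zeta$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and define
$$\Psi=K*g_\rho,\qquad \hat K(\omega)=\zeta(\|\omega\|-\rho)\,e^{\|\omega\|^2/2}.\tag{9}$$
The estimator is $\hat X=\sum_ka_k\big(Y_1(k)+\Psi(Y(k))\big)$. The kernel $K$ undoes the Gaussian blur. This lowers the bias at the price of a large variance at each step, which averages out over the horizon.

**Remark 1.** The sharp constant requires small $\eta$ and a near-minimizer $g$ in (5). For the optimal order, it suffices to take for $g$ the convolution of $\bar z-\operatorname{med}z$ with a Schwartz probability density whose spectrum lies in the unit ball.

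## V. Analysis in the presence of measurement noise

Measurement noise does not enter the state, so one might expect its effect not to accumulate. However, a fault that visits every agent in turn moves the whole network and leaves only a transient trace in the measurements.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) If $W\succ0$ and $Q\succeq0$, then $\mathcal R_T\asymp T^d/\sqrt{\log T}$.

(b) Suppose instead that $Q=0$ and that the measurement noise is an arbitrary sequence with $\|w(k)\|\le w_{\max}$. Then the smallest worst-case error, over faults and noise, has order $w_{\max}T^d$.

The proof is in Appendix D. Part (b) concerns the noise model of [1, Remark 1]. It shows that no estimator has bounded worst-case error in that model.

## VI. Illustrative example

Take nine planar double integrators with sampling period $h$, as in [1], with faults allowed in all state components. Let $Q=\sigma^2I_4$, $W=0$ and $s=1$, and let $c$ select the first position coordinate. Then $c^{\mathsf T}A^j=(1,0,jh,0)$ and $d=2$.

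Theorem 2 gives $\kappa(9,1)=1/\sqrt{72}\approx0.118$. By monotonicity of the median, $\beta(9,1)\approx0.153$ is the expected fifth smallest of eight standard normal variables. The position errors are as follows.

| Faulty vehicle | Estimator | Asymptotic worst-case error |
|---|---|---|
| fixed, unknown | optimal | order $T^{3/2}$ |
| moving | $\ell_1$ | $0.153\,\sigma hT^2/2$ |
| moving | optimal | $0.118\,\sigma hT^2/(2\sqrt{\log T})$ |

These formulas are asymptotic. We do not claim that (9) outperforms the median over short horizons.

## VII. Conclusions

We determined the unavoidable drift of state estimation from relative measurements when a changing minority of agents is faulty. Under Gaussian noise, the best estimator improves on the order $T^d$ by exactly a factor $\sqrt{\log T}$. For system noise, the sharp constant is given by (5). A closed form of this constant for $s\ge2$, and the sharp constant under measurement noise, remain open.

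## Appendix A: Proof of Proposition 1

(a) The vector $z=(c^{\mathsf T}x_i(T))_i$ is an element of $\Sigma_s$ plus independent centered Gaussian entries of variance $\sum_ka_k^2\asymp T^{2d-1}$. The relative estimator $z_1-\operatorname{med}z$ errs by at most the largest modulus of these entries. Conversely, the term $\sum_ka_k\bar Z(k)$ in (8) is independent of all measurements and has variance $\sum_ka_k^2/M$.

(b) By (4),
$$c^{\mathsf T}e(T)=-\sum_kc^{\mathsf T}A^{T-k}\operatorname{med}_i(f_i(k)+v_i(k)).$$
The summands are independent, and each component of a median is bounded by $\max_i\|v_i(k)\|$. Hence the standard deviation is $O(T^{d-1/2})$.

The mean of component $l$ of a median has supremum $\beta\sqrt{Q_{ll}}$ and infimum $-\beta\sqrt{Q_{ll}}$. By permutation symmetry, these can be approached with any signs, for all $k$ and $l$, using the same $s$ agents. This gives the formula.

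Finally, $0<\beta\le\mathbb E\|Z\|_\infty$. Positivity holds because $\operatorname{med}(\mathsf e_1+Z)\ge\operatorname{med}Z$, strictly with positive probability. □

## Appendix B: Proof of Theorem 1

Write $\kappa=\kappa(M,s)$. Call a real signed measure $\nu$ on $\Sigma_s$ *hidden* if
$$\|\nu\|\le1,\qquad\int\|\theta\|^2d|\nu|<\infty,\qquad\hat\nu=0\ \text{on }\Omega.$$
Let $\kappa^*$ be the supremum of $\int\bar\theta\,d\nu$ over hidden measures. We need three lemmas.

**Lemma 1.** We have $\kappa<\infty$ and $\kappa\le\kappa^*$.

*Proof.* Fix $\eta\in(0,1)$. Let $\xi\in\mathbb R^M$ be a random vector with a Schwartz density whose spectrum lies in the ball of radius $\eta$. The function
$$x\mapsto\mathbb E[\bar x+\bar\xi-\operatorname{med}(x+\xi)]$$
belongs to $\mathcal B$ and differs from $\bar x$ by a bounded amount on $\Sigma_s$. Hence $\kappa<\infty$. For the second claim, assume $\kappa^*<\infty$.

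*Step 1: weighted approximation.* For $L>0$, put $U(\theta)=1+\|\theta\|_\infty^2/L^2$. In $C_0(\Sigma_s)$, consider the subspace of functions $g/U$, where $g$ is a real trigonometric polynomial with frequencies in $\Omega$. By the Hahn–Banach and Riesz representation theorems, the distance from $\bar\theta/U$ to this subspace equals $\int(\bar\theta/U)\,d\mu$ for an annihilating measure with $\|\mu\|\le1$. The measure $\mu/U$ is hidden. Hence some such $g$ satisfies
$$|g(\theta)-\bar\theta|\le(\kappa^*+\eta)(1+\|\theta\|_\infty^2/L^2),\qquad\theta\in\Sigma_s.\tag{10}$$

*Step 2: removing large entries.* Let $X=2\|\xi\|_\infty$ and $r_0=1$. For $j=0,\dots,M$ in turn, choose $L_j$ with $\mathbb E(r_j+X)^2\le\eta L_j^2$. Then choose $g_j$ satisfying (10) with $L=L_j$. Finally, choose $r_{j+1}>r_j$ with
$$\mathbb E\big[(\|g_j\|_\infty+r_j+X)\mathbf 1_{\{X>r_{j+1}\}}\big]\le\eta.$$

For $z\in\mathbb R^M$, let $z^\circ=z-(\operatorname{med}z)1_M$. One of the $M+1$ intervals $(r_j,r_{j+1}]$ contains none of the numbers $|z_i^\circ|$. Let $j(z)$ be the first such index. Obtain $b(z)$ from $z^\circ$ by setting to zero all entries of modulus at most $r_{j(z)}$. Define
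$$g(x)=\mathbb E\big[\overline{b(z)}+g_{j(z)}(x-b(z))\big],\qquad z=x+\xi.$$

This function is relative. In its first term, $\overline{b(z)}$ differs from $\bar z-\operatorname{med}z$ by a bounded function. Its second term is a finite sum of functions $e^{\mathrm i\omega^{\mathsf T}x}\,\mathbb E\psi(x+\xi)$, with $\omega\in\Omega$ and $\psi$ bounded and measurable. Therefore $g$ is Lipschitz, with spectrum in the ball of radius $1+\eta$.

*Step 3: the error.* Let $\theta\in\Sigma_s$, $z=\theta+\xi$ and $j=j(z)$. Then $\|z^\circ-\theta\|_\infty\le X$, so $\theta'=\theta-b(z)$ satisfies $\|\theta'\|_\infty\le r_j+X$.

Suppose that $X\le r_{j+1}$. If $\theta_i=0$, then $|z_i^\circ|\le r_{j+1}$, hence $|z_i^\circ|\le r_j$ and $b_i(z)=0$. Thus $\theta'\in\Sigma_s$, and (10) applies to it. If $X>r_{j+1}$, we use $|g_j(\theta')-\bar\theta'|\le\|g_j\|_\infty+r_j+X$.

Since $g(\theta)-\bar\theta=\mathbb E[g_j(\theta')-\bar\theta']$, summing over the possible values of $j$ gives
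$$|g(\theta)-\bar\theta|\le(\kappa^*+\eta)(1+(M+1)\eta)+(M+1)\eta.$$
The function $(1+\eta)g(x/(1+\eta))$ lies in $\mathcal B$, and its error is larger by a factor $1+\eta$. Let $\eta\to0$. □

Let $\varphi$ be the standard Gaussian density on $E$.

**Lemma 2.** Let $\mu$ be a signed measure on a closed set $V\subset E$, with $\|\mu\|\le1$ and $\hat\mu=0$ on $\rho\Omega$. Then
$$|\mu*\varphi(z)|\le\exp\Big(-\frac{\rho^2+\operatorname{dist}(z,V)^2}{2}\Big),\qquad z\in E.$$

*Proof.* Put $D=\operatorname{dist}(z,V)$ and
$$G(t)=\int\exp\Big(-\frac{\|z-x\|^2-D^2}{2t}\Big)\mu(dx).$$
This function is holomorphic and bounded by 1 on $\operatorname{Re}t>0$. For real $t>0$, Fourier inversion on $E$ gives
$$|G(t)|\le e^{D^2/(2t)}\Big(\frac t{2\pi}\Big)^{(M-1)/2}\int_{\|\omega\|>\rho}e^{-t\|\omega\|^2/2}d\omega.$$
Hence $G(t)=O(e^{-at})$ as $t\to\infty$ for each $0<a<\rho^2/2$. Fact 2 yields $|G(1)|\le e^{-\rho^2/2}$. Since $\mu*\varphi(z)=(2\pi)^{-(M-1)/2}e^{-D^2/2}G(1)$, the claim follows. □

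**Lemma 3.** We have $\kappa=\kappa^*$. Moreover, let $a_1,\dots,a_T>0$ be weights, possibly depending on $T$, with sum $S$ and $\sum_ka_k^2=O(S^2/T)$. Consider estimating $\Lambda=\sum_ka_k\bar\theta(k)$ from the data (7), where each $\theta(k)\in\Sigma_s$. The minimax root-mean-square error is $(\kappa+o(1))S/\sqrt{\log T}$.

*Proof. Upper bound.* Take $g\in\mathcal B$ with error at most $\kappa+\eta$ in (5), and define $\Psi$ by (9). The multiplier $\hat K(\omega)e^{-\|\omega\|^2/2}$ equals 1 near the spectrum of $g_\rho$. Since $\Psi$ is relative,
$$\mathbb E\Psi(Y(k))=g_\rho(\theta(k)).$$
As $\Sigma_s$ is a cone, this differs from $\bar\theta(k)$ by at most $(\kappa+\eta)/\rho$.

By Cauchy–Schwarz and Plancherel,
$$\|K\|_{L^1}\le C\max_{|\alpha|\le M}\|\partial^\alpha\hat K\|_{L^2}\le e^{\rho^2/2+O(\rho)}.$$
Also $\operatorname{Lip}(\Psi)\le\|K\|_{L^1}\operatorname{Lip}(g)$. Therefore, uniformly in $\theta(k)$,
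$$\operatorname{Var}\Psi(Y(k))\le M\operatorname{Lip}(\Psi)^2\le T^{1-\eta+o(1)}.$$
The estimator $\sum_ka_k\Psi(Y(k))$ has bias at most $(\kappa+\eta)S/\rho$ and variance at most $S^2T^{-\eta+o(1)}$. Letting $T\to\infty$ and then $\eta\to0$ proves the upper bound.

*Lower bound.* We prove it with $\kappa^*$ in place of $\kappa$. Together with Lemma 1 and the upper bound, this gives both claims. We may assume $\kappa^*>0$. Fix $0<\kappa'<\kappa^*$ and a hidden $\nu$ with $\int\bar\theta\,d\nu>\kappa'$.

*Step 1: moments.* Let $\chi$ be the Fourier transform of a smooth even probability density on $E$ supported in $\Omega$. For $0<\alpha<1$, the transform of $\chi(\alpha P\theta)\nu(d\theta)$ vanishes on $(1-\alpha)\Omega$. The image of this measure under $\theta\mapsto(1-\alpha)\theta$ is therefore hidden. It has all absolute moments, because $\chi$ is Schwartz and $\|\theta\|_\infty\le2\|P\theta\|_\infty$ on $\Sigma_s$. For small $\alpha$, its integral of $\bar\theta$ still exceeds $\kappa'$.

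Replace $\nu$ by this measure, normalized so that $\|\nu\|=1$. Since $\hat\nu(0)=0$, its Jordan decomposition has the form $\nu=(\nu_+-\nu_-)/2$, with probability measures $\nu_\pm$.

*Step 2: priors.* Fix $\eta>0$, and now put $L=T^\eta$ and $\rho^2=(1+3M\eta)\log T$. The set $V=P\Sigma_s$ is a finite union of $s$-dimensional subspaces, and $P$ is injective on $\Sigma_s$. Let $\pi_0$ be the law of $\theta\in\Sigma_s$ obtained by choosing one of these subspaces uniformly, and then choosing $P\theta$ uniformly in its ball of radius $L+1$.

Under the prior $\pi_\pm$, draw $\theta$ from $\pi_0$ with probability $L^{-2}$. Otherwise, draw from $\nu_\pm$ and divide by $\rho$. Let $p_\pm$ be the resulting densities of $P(\theta+Z)$.

*Step 3: indistinguishability.* Let $z\in E$ with $\|z\|\le L$, and put $D=\operatorname{dist}(z,V)$. On a nearest subspace, the unit ball around the projection of $z$ lies within the ball of radius $L+1$. Its points have squared distance at most $D^2+1$ from $z$. Hence
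$$p_\pm(z)\ge C^{-1}L^{-s-2}e^{-D^2/2}.$$
Lemma 2, applied to the image of $\nu$ under $\theta\mapsto P\theta/\rho$, gives
$$|p_+(z)-p_-(z)|\le2e^{-(\rho^2+D^2)/2}.$$
The part coming from $\pi_0$ cancels in $p_+-p_-$. Markov's inequality, with a moment of order $2/\eta$, therefore gives $\int_{\|z\|>L}|p_+-p_-|=O(T^{-2})$. Consequently,
$$\begin{aligned}\int(\sqrt{p_+}-\sqrt{p_-})^2&\le\int_{\|z\|\le L}\frac{(p_+-p_-)^2}{p_++p_-}+O(T^{-2})\\&\le CL^{M+s+1}e^{-\rho^2}+O(T^{-2})=o(1/T).\end{aligned}$$
Squared Hellinger distance is subadditive over products. Hence the total variation distance between $p_+^{\otimes T}$ and $p_-^{\otimes T}$ tends to zero.

*Step 4: separation.* Draw the $\theta(k)$ independently from $\pi_\pm$. The two means $\Lambda_\pm$ of $\Lambda$ satisfy
$$\Lambda_+-\Lambda_-\ge2(1-L^{-2})\kappa'S/\rho.$$
The second moments of $\pi_\pm$ are bounded in $T$, so $\operatorname{Var}_\pm\Lambda=O(S^2/T)$. Every estimator satisfies $|\hat\Lambda-\Lambda_+|+|\hat\Lambda-\Lambda_-|\ge\Lambda_+-\Lambda_-$. Integrating this against the minimum of the two data densities gives
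$$\max_\pm\mathbb E_\pm|\hat\Lambda-\Lambda|\ge(1-o(1))\kappa'S/\rho-O(S/\sqrt T).$$
The worst-case root-mean-square error is at least the left side. Let $T\to\infty$, then $\eta\to0$ and $\kappa'\uparrow\kappa^*$. □

*(Proof of Theorem 1):* By (3), the weights of Section IV satisfy the hypothesis of Lemma 3. In (8), the sum of the terms $a_kY_1(k)$ is observed, and the sum of the terms $a_k\bar Z(k)$ has standard deviation $O(S/\sqrt T)$. Lemma 3 thus gives the upper bound.

For the lower bound, restrict the faults to $f_i(k)=\theta_i(k)Q\ell_k$. This is consistent with the definition of $\theta(k)$, since $\ell_k^{\mathsf T}Q\ell_k=1$. The vectors $v_i(k)-Z_i(k)Q\ell_k$ are independent of all the $Z(k)$. The measurements are therefore functions of the data (7) and of independent noise whose law does not depend on the faults. The lower bound of Lemma 3 applies. □

## Appendix C: Proof of Theorem 2

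All implied constants in this appendix are absolute. For lower bounds, take $g\in\mathcal B$ and set $h(z)=\bar z-g(z)$, with $H=\sup_{\Sigma_s}|h|<\infty$. Since $g$ is relative,
$$\sum_i\partial_ih=1.\tag{11}$$
For upper bounds, Lemma 3 shows that it suffices to bound $\int\bar\theta\,d\nu$ for every hidden $\nu$.

**Part (a).** The function $h$ is bounded by $H$ on each coordinate axis. Fact 1 and (11) at the origin give $1\le M\tau H$.

Conversely, a hidden measure on $\Sigma_1$ is a sum of real measures on the axes. Thus $\hat\nu(\omega)=\sum_i\psi_i(\omega_i)$, where the $\psi_i\in C^2$ are their transforms. For distinct $i,j,l$, differentiate $\hat\nu=0$ along $\mathsf e_i-\mathsf e_j$ and $\mathsf e_i-\mathsf e_l$ in the relative interior of $\Omega$. This gives $\psi_i''=0$ on $(-\tau,\tau)$, so $\psi_i(\tau)=\psi_i(0)+\tau\psi_i'(0)$. Taking imaginary parts and summing,
$$M\tau\int\bar\theta\,d\nu=\int\sum_i\sin(\tau\theta_i)\,d\nu\le1,$$
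because at most one sine is nonzero. Hence $\kappa(M,1)=1/(M\tau)$.

**Part (b) and the lower bound in (c).** Averaging over permutations does not increase $H$, so assume that $h$ is symmetric. For finite measures $\mu_1,\dots,\mu_k$ on $\mathbb R$ with $k\le s$, write
$$\langle\mu_1,\dots,\mu_k\rangle=\int h(t_1,\dots,t_k,0,\dots,0)\prod_j\mu_j(dt_j).$$
Inside a bracket, $q^k$ denotes $k$ copies of $q$.

Call two measures *equivalent* if they give the same integral to every entire function of type at most 1 that is bounded on $\mathbb R$. Brackets and convolutions respect this equivalence. By Fact 1 and Taylor's formula, the convolution exponential $e^{u\Delta}$ is equivalent to $\delta_u$.

Fix $u_0>0$ and $\lambda=e^{u_0}-1$. For $|u|\le u_0$, set
$$q_u=\lambda^{-1}\big(e^{u\Delta}*e^{u_0|\Delta|}-\delta_0\big).$$
Then $dq_u/du=\Delta*q_u+\lambda^{-1}\Delta$. Moreover, $q_u$ is equivalent to
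$$\lambda^{-1}\delta_u*\big(e^{u_0|\Delta|}-e^{-u\Delta}\big).$$
This has mass 1, and it is nonnegative by termwise comparison of the two series. Hence, for $1\le k\le s$,
$$F_k(u)=\langle q_u^k\rangle\quad\text{and}\quad D_k(u)=\langle\Delta*q_u,q_u^{k-1}\rangle$$
are bounded in modulus by $H$. Put $D_0=0$.

For $0\le k<s$, every coordinate line through $(t_1,\dots,t_k,0,\dots,0)$ lies in $\Sigma_s$. Integrating (11) at these points against $q_u^{\otimes k}$ and using Fact 1 gives
$$1=(M-k)\langle\Delta,q_u^k\rangle+kD_k.$$
Since $F_{k+1}'=(k+1)\big(D_{k+1}+\lambda^{-1}\langle\Delta,q_u^k\rangle\big)$, we obtain
$$1=\frac{\lambda(M-k)}{k+1}F_{k+1}'-\lambda(M-k)D_{k+1}+kD_k.\tag{12}$$
The average of $F_{k+1}'$ over $[-u_0,u_0]$ is at most $H/u_0$. Averaging (12) with $k=s-1$ and letting $u_0\to0$ gives
$$H\ge\frac{\varepsilon}{1+s\varepsilon}.\tag{13}$$

For a second bound, let $0<\eta<1$, $p=(1-\eta)\varepsilon$ and $u_0=-\log(1-p)\ge p$. The binomial probabilities $b_k=\binom Mkp^k(1-p)^{M-k}$ satisfy $\lambda(M-k)b_k=(k+1)b_{k+1}$. Multiply (12) by $b_k$ and sum. The terms $D_k$ telescope, leaving
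$$\sum_{k<s}b_k=\sum_{k<s}b_{k+1}F_{k+1}'-sb_sD_s.$$
Chernoff's bound gives $\sum_{k\ge s}b_k\le e^{s(\eta+\log(1-\eta))}\le e^{-\eta^2s/2}$. Averaging over $u$, we find
$$H\ge\varepsilon\,\frac{(1-\eta)(1-e^{-\eta^2s/2})}{1+se^{-\eta^2s/2}}.\tag{14}$$
Taking $\eta=1/2$ proves (b). For (c), use (13) if $s\le\varepsilon^{-3/4}$, and use (14) with $\eta=s^{-1/3}$ otherwise. In both cases, $H\ge\varepsilon(1-O(\varepsilon^{1/4}))$.

**The upper bound in (c).** As in [6], we work with the empirical characteristic function
$$m(t)=\frac1M\sum_je^{\mathrm it\theta_j},\qquad\theta\in\Sigma_s.$$
It satisfies $|m|\le1$, $|m-1|\le2\varepsilon$ and $|\operatorname{Im}m|\le\varepsilon$. Its principal argument is $\alpha(t)=\operatorname{Im}m(t)+O(\varepsilon^2)$.

For $0<t\le1/2$, let $G=m(t)m(-t/2)^2$. Then
$$|G-1|\le6\varepsilon\le\tfrac12,\qquad\operatorname{Im}\log G=\alpha(t)-2\alpha(t/2).$$
As a function of $\theta$, $G$ is a trigonometric polynomial with frequencies in $2t\Omega$. Put $r=\lfloor1/(2t)\rfloor$. The Taylor polynomial of $\log G$ of degree $r$ in $G-1$ has frequencies in $\Omega$, so $\nu$ annihilates it. The remainder is at most $2(6\varepsilon)^{r+1}/(r+1)$. Hence
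$$\Big|\int\Big(\frac{\alpha(t)}t-\frac{\alpha(t/2)}{t/2}\Big)d\nu\Big|\le4(6\varepsilon)^{r+1}.$$
Sum this over $t,t/2,t/4,\dots$, for which the degrees are at least $1,2,4,\dots$. As $t\to0$, $\alpha(t)/t$ tends to $\bar\theta$ and is dominated by $2\|\theta\|_\infty$. We obtain
$$\int\bar\theta\,d\nu=\frac1t\int\alpha(t)\,d\nu+O(\varepsilon^2),\qquad0<t\le\tfrac12.\tag{15}$$

Now let $N=\lfloor\varepsilon^{-1/3}\rfloor$, so that $2\le N<M$, and let $t_0=(1+1/N)^{-1/2}$. Define $U(\theta)$ as the average, over distinct indices $j_0,\dots,j_N$, of
$$\sin\Big(t_0\theta_{j_0}-\frac{t_0}N\sum_{l=1}^N\theta_{j_l}\Big).$$
Its frequencies lie in $\Omega$, so $\int U\,d\nu=0$.

Suppose that $J$ of the selected entries are nonzero. If $J\le1$, the sine equals $\sin(t_0\theta_{j_0})-\sum_{l\ge1}\sin(t_0\theta_{j_l}/N)$. Otherwise, the two expressions differ by at most $J+1\le3\binom J2$. The average of $\binom J2$ is at most $\binom{N+1}2\varepsilon^2$. Therefore
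$$U=\operatorname{Im}m(t_0)-N\alpha(t_0/N)+O(N^2\varepsilon^2).$$
Applying (15) with $t=t_0/N$ gives
$$\int\bar\theta\,d\nu\le\varepsilon/t_0+O(N^2\varepsilon^2)=\varepsilon\,(1+O(\varepsilon^{1/3})).\qquad\square$$

## Appendix D: Proof of Theorem 3

**Upper bounds.** Let $\bar x(k)$ be the mean of the agents' states. Using a spanning tree, compute $\tilde x_i(k)$ equal to $x_i(k)-\bar x(k)$ plus a fixed linear function of $w(k)$. Put $\tilde x_i(0)=0$. Now let $a_k=\|c^{\mathsf T}A^{T-k}\|$, and define $\ell_k$ and $\theta(k)$ from these weights as in Section IV. Then
$$Y(k):=\big(\ell_k^{\mathsf T}(\tilde x_i(k)-A\tilde x_i(k-1))\big)_i=P\theta(k)+\xi(k),$$
where $\xi(k)$ is linear in $v(k),w(k),w(k-1)$, with uniformly bounded coefficients.

In case (a), the covariance of $\xi(k)$ is known and at most $\sigma^2I_M$ for a fixed $\sigma>0$. Add independent Gaussian noise to make it equal to $\sigma^2I_M$. With $\Psi$ as in Lemma 3 for $\eta=1/2$, use
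$$\hat X=c^{\mathsf T}\tilde x_1(T)+\sum_ka_k\,\sigma\Psi(Y(k)/\sigma).$$
As in that lemma, the sum estimates $\sum_ka_k\bar\theta(k)$ with bias $O(T^d/\sqrt{\log T})$. Terms at least two steps apart are independent. The variance of the sum is therefore at most three times the sum of the variances, hence at most $T^{2d-1/2+o(1)}$. The remaining error comes from $w(T)$ and the mean system noise, and is $O(T^{d-1/2})$.

In case (b), replace $\sigma\Psi(Y/\sigma)$ by $\bar Y-\operatorname{med}Y$. This estimates each $\bar\theta(k)$ to within $O(w_{\max})$, so the total error is $O(w_{\max}T^d)$.

**Lower bounds.** Revealing the system noise can only help the estimator, so take $v=0$. Use $\lfloor T/M\rfloor$ consecutive blocks of $M$ steps, with no faults afterwards. For the block that follows time $t_l=(l-1)M$, choose a unit vector $z_l$ with $c^{\mathsf T}A^{T-t_l}z_l=\|c^{\mathsf T}A^{T-t_l}\|$.

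Given a parameter $\theta(l)=\gamma\mathsf e_r\in\Sigma_1$, apply the fault $\gamma A^jz_l$ to agent $r+j$ (modulo $M$) at time $t_l+j$, for $j=1,\dots,M$. Only one agent is faulty at each step. At time $t_l+j$, this block has displaced agents $r+1,\dots,r+j$ by $\gamma A^jz_l$ each. From the end of the block onwards, it displaces all agents equally and has no effect on the measurements. Moreover,
$$c^{\mathsf T}x_1(T)=\sum_lM\|c^{\mathsf T}A^{T-t_l}\|\,\bar\theta(l).\tag{16}$$

In case (a), the whitened measurements of block $l$ are $H_l\theta(l)$ plus standard Gaussian noise. Here column $r$ of $H_l$ is the response to $\mathsf e_r$, and the operator norms of the $H_l$ are at most some $C_1>0$. As $r$ varies, each agent occurs exactly $j$ times among $r+1,\dots,r+j$. Hence $H_l1_M=0$ and $H_l=H_lP$.

These measurements can therefore be simulated from $P(C_1\theta(l)+Z(l))$: multiply by $H_l/C_1$, and add independent Gaussian noise with covariance $I-H_lH_l^{\mathsf T}/C_1^2$. By (3), the weights in (16) satisfy the hypothesis of Lemma 3 and have sum of order $T^d$. Lemma 3 with $s=1$, together with Theorem 2(a), gives the lower bound.

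In case (b), consider the two fault sequences with $\theta(l)=\gamma\mathsf e_1$ for all $l$, and with $\theta(l)=-\gamma\mathsf e_1$ for all $l$. If $\gamma$ is a sufficiently small fixed multiple of $w_{\max}$, admissible noise can cancel every relative state in both cases. Both sequences then produce $y=0$, while the values of (16) differ by an amount of order $w_{\max}T^d$. □
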